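# Bad luck or a bad game? The ruin of a Bayesian gambler

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gambler has won $W$ in $n$ plays of a game with unknown law, and plays on with capital $Q$, both amounts growing linearly in $n$. Given that he is eventually ruined, what is the probability that the game was in his favour? We prove that it is asymptotically $\min\{1,W/(2Q)\}$. This holds for all data with bounded mean square, under any Dirichlet prior whose base measure allows losses, has finite variance and has a rapidly decaying upper tail. It fails for power tails. For bounded losses with convergent empirical distributions, we also find the limit law of the time of ruin. This time has order $n$, $n^{3/2}$ or $n^2$ according as $\lim Q/W<1/2$, $Q=W/2+O(\sqrt n)$ or $\lim Q/W>1/2$.

## 1. Introduction and preliminaries

Let $\Omega$ be a closed subset of $\mathbb R$, and give the space $\mathcal M_1(\Omega)$ of probability measures the weak topology. A gambler with capital $Q$ suffers independent losses $X_1,X_2,\dots$ with law $\nu\in\mathcal M_1(\Omega)$. Set
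$$S_k=X_1+\dots+X_k,\qquad T=\inf\{k:S_k>Q\},$$
and let $R(Q,\nu)$ be the probability of ruin, that is, of $T<\infty$. Call $\nu$ *favourable* if its mean is negative. Its adjustment coefficient is
$$\delta(\nu)=\sup\Big\{\theta\ge0:\int e^{\theta x}\,d\nu<1\Big\},\qquad \sup\emptyset=0 .$$
Lundberg's inequalities (see Asmussen and Albrecher, 2010) state that
$$e^{-\delta(\nu)(Q+B)}\le R(Q,\nu)\le e^{-\delta(\nu)Q},\tag{1}$$
where for the first we require that $\nu$ has a finite mean and charges $(0,B]$ but not $(B,\infty)$.

Suppose now that $\nu$ has a prior $\pi$, and that $\pi_n$ is the posterior after observing past losses $x_1,\dots,x_n$. Write $\mathbb P_n$ for the joint law of $\nu\sim\pi_n$ and the future losses, and $P_n(Q)=\int R(Q,\nu)\,\pi_n(d\nu)$ for the predictive probability of ruin. For finite $\Omega$, Ganesh and O'Connell (1999) proved a large deviation principle (LDP) for $\pi_n$. For data sampled from $\mu\in\operatorname{supp}\pi$, they deduced that
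$$\lim_{n\to\infty}\frac1n\log P_n(qn)=-\inf\{H(\mu|\nu)+q\delta(\nu):\nu\in\operatorname{supp}\pi\},\tag{2}$$
where $H$ is relative entropy. We shall use their extension to the Dirichlet prior $\mathcal D(\alpha)$, whose posterior is $\mathcal D(\alpha+\sum_{i\le n}\varepsilon_{x_i})$, with $\varepsilon_x$ the unit mass at $x$. If $\Omega$ is compact, $\alpha$ has support $\Omega$ and the empirical distributions of the $x_i\in\Omega$ converge to $\mu$, then these posteriors satisfy the LDP with rate function $H(\mu|\cdot)$ (Ganesh and O'Connell, 2000).

The two terms in (2) correspond to two causes of ruin: the gambler may have misjudged the game, or he may be unlucky. In this paper we ask which is to blame. Let $W_n=-\sum_{i\le n}x_i$ be his past winnings. Under the hypotheses of Theorem 1, the conditional probability that the game was favourable, given ruin, is asymptotically
$$\min\{1,\;W_n/(2Q)\}.$$
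No other feature of the data or of the prior enters. In particular, a gambler who loses back all his winnings is as likely to have been unlucky as mistaken. Formula (2) cannot detect this, since for $Q>W_n/2$ the two causes have the same exponential rate.

Here is a heuristic explanation. Replacing a favourable $\nu$ by the unfavourable law $e^{\delta(\nu)x}\nu(dx)$ multiplies the likelihood by $e^{-\delta(\nu)W_n}$. This suggests that the non-zero root $\theta$ of $\int e^{\theta x}d\nu=1$ has posterior density proportional to $e^{\theta W_n/2}$ near the origin. Weighting positive $\theta$ by $e^{-\theta Q}$ gives odds of $W_n$ to $2Q-W_n$. Our proof uses a different transformation of $\nu$, which is exact and also controls $\theta$ away from the origin.

As an application, we determine the law of the game and the time of ruin, given ruin, when $\Omega$ is compact. The prior may then have any continuous positive density with respect to $\mathcal D(\alpha)$. For finite $\Omega$ this covers every continuous positive density on the simplex. A step of independent interest is that the posterior rate function for the lower tail of $\delta(\nu)$ is convex, so that for these priors the minimiser in (2) is unique.

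Some restriction on the prior is unavoidable. For a prior with one favourable and one unfavourable atom, and data sampled from the former, the conditional probability can jump from 1 to 0. Power tails are a less obvious exception, treated at the end of Section 2.

Logarithmic asymptotics for predictive level-crossing probabilities are developed further by Ganesh et al. (1998) and Macci and Petrella (2006). Henkes et al. (2026, Proposition 4.6) show, in a frequentist setting, that no capital of order $n$ secures a ruin exponent above a critical value. The closest exact results we know concern losses $\pm1$ with a beta prior, where the posterior of $\delta(\nu)$ is explicit. Antal et al. (2010) studied the first time that a two-colour Pólya urn is balanced. Wallstrom (2012) showed that the probability of this ever happening is twice the probability that the initial minority prevails in the limit. In effect, this is the case $Q=W_n$ of our formula for that game.

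## 2. The probability of bad luck

Let $\alpha$ be a finite measure on $\mathbb R$ with $\int x^2d\alpha<\infty$ and $\alpha(0,\infty)>0$, and put $\bar\alpha(x)=\alpha(x,\infty)$. Say that $\bar\alpha$ *decays rapidly* if it vanishes for large $x$, or if $\bar\alpha(2x)/\bar\alpha(x)\to0$ as $x\to\infty$. Gaussian, exponential and lognormal tails are examples. Let $U_n$ be the posterior probability that the game is not favourable.

**Theorem 1.** *Let $\pi=\mathcal D(\alpha)$, where $\bar\alpha$ decays rapidly. Suppose that $W_n/n\to m>0$, $\sum_{i\le n}x_i^2=O(n)$ and $Q_n/n\to q\in(0,\infty)$. Then, with capital $Q_n$,*
$$\mathbb P_n(\nu\text{ is favourable}\mid T<\infty)\to\min\Big\{1,\frac m{2q}\Big\}.\tag{3}$$
*Equivalently, $P_n(Q_n)/U_n$ tends to $2q/(2q-m)$ if $q>m/2$, and to infinity otherwise.*

**Proof.** We often drop the index $n$, and put $r=q/m$. Let $\beta=\alpha+\sum_{i\le n}\varepsilon_{x_i}$ and let $G$ be the gamma process with shape measure $\beta$. Then $\nu=G/G(\mathbb R)$ has law $\pi_n$ and is independent of $G(\mathbb R)$ (Ferguson, 1973). We need two standard formulas. For $h>-1$ with $\log(1+h)\in L^1(\beta)$,
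$$E\exp\Big(-\int h\,dG\Big)=\exp\Big(-\int\log(1+h)\,d\beta\Big).\tag{4}$$
Also, if $\xi$ is an independent standard exponential variable, Mecke's formula for the Poisson process of atoms of $G$ gives
$$E\Big[\Phi(G)\int h\,dG\Big]=\int h(x)\,E\Phi(G+\xi\varepsilon_x)\,\beta(dx).\tag{5}$$
Set
$$Y=\int x\,dG,\quad M=\int x^2dG,\quad W=-EY=W_n+O(1),\quad V=EM=\operatorname{Var}Y=O(n),$$
and take $n$ large enough that $W>0$. Define
$$c_\theta(x)=\int_0^1e^{\theta xt}dt,\qquad \varphi_\theta(x)=xc_\theta(x)=\frac{e^{\theta x}-1}{\theta}.$$

Almost surely $G$ charges both open half-lines and, by (4), has all exponential moments finite. Hence $\theta\mapsto\int\varphi_\theta\,dG$ is continuous and increases strictly from $-\infty$ to $\infty$. Let $\Theta$ be its zero. Then $\delta(\nu)=\Theta^+$, and $\nu$ is favourable exactly when $\Theta>0$. Put
$$F(\theta)=P(\Theta\le\theta)=P\Big(\int\varphi_\theta\,dG\ge0\Big),$$
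so that $U=F(0)=P(Y\ge0)>0$. Ruin is certain when $Y\ge0$. The left side of (3) therefore equals $1-U/P_n(Q)$, and the two conclusions are equivalent.

*A change of variables:* With $w=\theta x/2$, let $\ell_\theta(x)=\log(\sinh w/w)$ and $k_\theta(x)=w\coth w-1$. Then
$$\log c_\theta=\frac{\theta x}2+\ell_\theta,\qquad \frac1{c_\theta}=1-\frac{\theta x}2+k_\theta,\qquad 0\le\ell_\theta\le\frac{\theta^2x^2}{24},\qquad 0\le k_\theta\le\frac{\theta^2x^2}{12}.\tag{6}$$
Both upper bounds are asymptotic equalities as $\theta x\to0$. Comparing Laplace functionals by (4), we see that the law of $c_\theta G$ has density
$$D_\theta=\exp\Big(-\int\log c_\theta\,d\beta+\int(1-1/c_\theta)\,dG\Big)=\exp\Big(\frac\theta2(W+Y)-\int\ell_\theta\,d\beta-\int k_\theta\,dG\Big)$$
with respect to the law of $G$. This is an instance of the quasi-invariance of the gamma process (Tsilevich et al., 2001). Since $\int\varphi_\theta\,dG=\int x\,d(c_\theta G)$, we obtain
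$$F(\theta)=U\,E[D_\theta\mid Y\ge0].\tag{7}$$

Next let $\theta\ge0$ and $\eta>0$. For $x>0$ we have $c_{\theta+\eta}/c_\theta\le e^{\eta x}\le c_{2\eta}$. For $x<0$, log-convexity in $\theta$ gives $c_{\theta+\eta}/c_\theta\ge c_\eta\ge c_{2\eta}$. Thus $xc_{\theta+\eta}/c_\theta\le\varphi_{2\eta}$ for all $x$, and the same change of variables yields
$$
\begin{aligned}
F(\theta+\eta)-F(\theta)&\le E\Big[D_\theta;\ Y<0\le\int\varphi_{2\eta}\,dG\Big]\\
&\le\exp\Big(\frac{\theta W}2-\int\ell_\theta\,d\beta\Big)\,\big(F(2\eta)-F(0)\big).
\end{aligned}\tag{8}
$$
Taking $\eta=1/W$ and summing over multiples of $\eta$, we get, with an absolute constant $C$,
$$F(\theta)\le C\,F(2/W)\,e^{\theta W/2}\qquad(\theta\ge0).\tag{9}$$

*Losses bounded above:* Suppose for now that $\beta(B,\infty)=0$, where $B>0$ may depend on $n$, and put $A=B+V/W$. Fix $y\ge0$ and let $p(x)=P(Y+\xi x\ge y)$. By (5),
$$E[W+Y;Y\ge y]=\int x\,(p(x)-p(0))\,d\beta,$$
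and the integrand is non-negative. For Lipschitz $\psi$ we have $E\psi(\xi)-\psi(0)=E\psi'(\xi)$, so (5) also gives
$$E[(W+Y)(Y-y)^+]=\int x^2p(x)\,d\beta=E[M;Y\ge y].$$
Writing $x^2p(x)=x^2p(0)+x\cdot x(p(x)-p(0))$, we find that this quantity is at most
$$Vp(0)+B\,E[W+Y;Y\ge y].$$
By Jensen's inequality, $a=E[Y-y\mid Y\ge y]$ therefore satisfies $(W+y+a)a\le V+B(W+y+a)$. Hence $a\le A$ for every $y\ge0$.

It follows that $\chi(y)=E[(Y-y)^+\mid Y\ge0]$ satisfies $\chi(0)\le A$ and $\chi'\le-\chi/A$, so that $\chi(y)\le Ae^{-y/A}$. Using the identity $E[e^{\lambda Y}\mid Y\ge0]=1+\lambda\chi(0)+\lambda^2\int_0^\infty e^{\lambda y}\chi(y)\,dy$, we conclude that, for $0\le\lambda<1/A$,
$$E[Y\mid Y\ge0]\le A,\qquad E[M\mid Y\ge0]\le V+B(W+A),\qquad E[e^{\lambda Y}\mid Y\ge0]\le\frac1{1-\lambda A}.\tag{10}$$
Insert these bounds in (7), using (6) and, for the lower bound, Jensen's inequality. For $|\theta|<2/A$ this gives
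$$\exp\Big(-\frac{|\theta|A}2-\frac{\theta^2V}8-\frac{\theta^2B(W+A)}{12}\Big)\le\frac{F(\theta)}{Ue^{\theta W/2}}\le\frac1{1-|\theta|A/2}.$$
If $B=o(n)$, then $A=o(W)$, and so
$$F(u/W)/U\to e^{u/2},\tag{11}$$
locally uniformly in $u\in\mathbb R$.

*Truncation:* We now prove (11) in general, for $u\ge0$. Note that $\max_{i\le n}|x_i|=O(\sqrt n)$. If $\bar\alpha$ vanishes eventually, we take $B=n^{2/3}$ and are done.

Otherwise fix $\eta>0$. By Chebyshev's inequality, $\int_{x\le\eta n}x\,dG\ge-2W$ with probability tending to one. Independently, $G(\eta n,\infty)$ is a gamma variable whose shape is eventually $\bar\alpha(\eta n)$, which tends to zero. It exceeds $3m/\eta$ with probability at least a constant multiple of that shape. For large $n$ these two events together imply $Y\ge0$, so
$$\bar\alpha(\eta n)=O(U).\tag{12}$$
By rapid decay, $\bar\alpha(2\eta n)=o(U)$ for every $\eta>0$. We can therefore choose $B=o(n)$, with $B\ge n^{2/3}$, such that $\bar\alpha(B)=o(U)$. Rapid decay also gives $\int_{x>B}x\,d\alpha=O(B\bar\alpha(B))=o(WU)$.

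Let $\tilde G$ be the restriction of $G$ to $(-\infty,B]$, and define $\tilde F$ from $\tilde G$ as $F$ was defined from $G$. Fix $u\ge0$, put $\theta=u/W$, and consider the independent variables
$$Z=\int\varphi_\theta\,d\tilde G,\qquad Z'=\int_{x>B}\varphi_\theta\,dG .$$
For $x\le B$ we have $|\varphi_\theta(x)|\le|x|e^{\theta B}$ and $0\le\varphi_\theta(x)-x\le\theta x^2e^{\theta B}/2$. So $Z$ has mean $-W+O(1)$ and variance $O(n)$.

Fix an observation $x_j<0$ and write $Z=Z_1-|\varphi_\theta(x_j)|\xi$, with $\xi$ standard exponential and independent of $Z_1$. The density of $Z$ at $z$ is at most $P(Z_1\ge z)/|\varphi_\theta(x_j)|$. By Chebyshev's inequality this is $O(1/n)$, uniformly in $z\ge-W/2$. Hence $P(-y\le Z<0)\le C\min\{1,y/W\}$ for all $y\ge0$. Moreover, by (4) and the bound $\varphi_\theta(x)\le xe^{\theta x}$ for $x>0$,
$$E\min\{1,Z'/W\}\le2\big(1-Ee^{-Z'/W}\big)\le2\int_{x>B}\log\Big(1+\frac{\varphi_\theta}W\Big)d\alpha\le\frac{2(1+u)}W\int_{x>B}x\,d\alpha.\tag{13}$$
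Thus $F(\theta)-\tilde F(\theta)=P(-Z'\le Z<0)=o(U)$. In particular, $\tilde F(0)\sim U$. The previous step applies to $\tilde G$, so both $\tilde F(u/W)/U$ and $F(u/W)/U$ tend to $e^{u/2}$.

*Conclusion:* Deleting the losses that exceed $B$ cannot raise the supremum of the walk. So (1) and an integration by parts give
$$(Q+B)\int_0^\infty e^{-\theta(Q+B)}\tilde F(\theta)\,d\theta\le P_n(Q)\le Q\int_0^\infty e^{-\theta Q}F(\theta)\,d\theta.\tag{14}$$
By Fatou's lemma,
$$\liminf_{n\to\infty}\frac{P_n(Q)}U\ge r\int_0^\infty e^{-(r-1/2)u}\,du.$$
The right side is infinite if $r\le1/2$, and equals $2r/(2r-1)$ otherwise. In the latter case, (9) allows dominated convergence in the upper bound of (14), which gives the same limit. ∎

The assumption on the tail cannot be dropped.

**Proposition 1.** *Replace rapid decay in Theorem 1 by $\bar\alpha(x)\sim cx^{-\gamma}$, where $c>0$ and $\gamma>2$. Then (3) fails for all $q>m/2$ sufficiently close to $m/2$.*

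**Proof.** Write $G=G_\alpha+\sum_{i\le n}\xi_i\varepsilon_{x_i}$, where $G_\alpha$ has shape $\alpha$ and the $\xi_i$ are independent standard exponentials. Fix $u\ge0$, and put $\theta=u/W$ and $B=W/(1+u)$. Since $\varphi_\theta(x)\le3x^+$ for $x\le B$, the event $\int\varphi_\theta\,dG\ge0$ implies one of
$$\sum_{i\le n}\xi_i\varphi_\theta(x_i)\ge-\frac{3W}4,\qquad 3\int x^+dG_\alpha\ge\frac W4,\qquad \int_{x>B}\varphi_\theta\,dG_\alpha\ge\frac W2 .$$
The first event has probability $O(e^{-c'\sqrt n})$, by Chernoff's bound with a parameter of order $n^{-1/2}$.

For the second, note that $\int x^+dG_\alpha$ is infinitely divisible, with Lévy tail
$$\int_0^\infty\bar\alpha(y/t)\,t^{-1}e^{-t}\,dt\sim c\,\Gamma(\gamma)y^{-\gamma}.$$
An infinitely divisible law on $[0,\infty)$ with a regularly varying Lévy tail has a tail asymptotic to it (Embrechts et al., 1979). So the second event has probability $O(n^{-\gamma})$. The third is bounded as in (13).

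Since (12) did not use rapid decay, we obtain
$$\limsup_{n\to\infty}F(u/W)/U\le C(1+u)^\gamma,$$
with $C$ independent of $u$. By (9) and (14), $\limsup_n P_n(Q)/U$ stays bounded as $r\downarrow1/2$, whereas $2r/(2r-1)$ does not. ∎

## 3. Application to the time of ruin

Now let $\Omega$ be compact, with $b=\max\Omega>0$, and let $\alpha$ have support $\Omega$. Let $\pi$ have a continuous, strictly positive density $f$ with respect to $\mathcal D(\alpha)$ on $\mathcal M_1(\Omega)$, so that $\pi_n$ is proportional to $f\,\mathcal D(\beta)$. Suppose that the empirical distributions of the $x_i\in\Omega$ converge to a law $\mu$ with mean $-m<0$, and that $Q_n/n\to q\in(0,\infty)$.

**Theorem 2.** *The function $H(\mu|\cdot)+q\delta(\cdot)$ has a unique minimiser $\nu^q$ in $\mathcal M_1(\Omega)$. It is favourable if $q<m/2$. For all $q\ge m/2$ it is one and the same law $\nu^*$, with mean zero and variance $\sigma^2>0$. The limit (3) holds. Moreover, under $\mathbb P_n(\,\cdot\mid T<\infty)$, we have $\nu\to\nu^q$ in probability, and:*

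*(i) If $q<m/2$, then $T/n\to q\big/\int xe^{\delta(\nu^q)x}\,d\nu^q$ in probability.*

*(ii) If $(Q_n-W_n/2)/\sqrt n\to y\in\mathbb R$, then $mn^{3/2}/(\sigma^2T)$ converges in distribution to the law on $(0,\infty)$ with density proportional to $e^{-yh-\kappa h^2/2}$, where $\kappa=(2\sigma^2+\int x^2d\mu)/12$.*

*(iii) If $q>m/2$, then $mn^2/(\sigma^2T)$ converges in distribution to the exponential law with rate $q-m/2$.*

**Proof.** For $\theta\ge0$, let
$$K(\theta)=\min\{H(\mu|\nu):\delta(\nu)\le\theta\}=\min\Big\{H(\mu|\nu):\int\varphi_\theta\,d\nu\ge0\Big\}.$$
The infimum in (2) equals $\min_{\theta\ge0}\{K(\theta)+q\theta\}$, and $K$ vanishes for $\theta\ge\delta(\mu)$. Compactness shows that $K$ is lower semicontinuous. Replacing $\nu$ by $(1-\eta)\nu+\eta\varepsilon_b$ shows that it is finite and upper semicontinuous.

We recall the dual formula for $K$ (Honda and Takemura, 2010), with its proof. For $0\le\theta<\delta(\mu)$, let $\lambda$ maximise $\int\log(1-\lambda\varphi_\theta)\,d\mu$ over $[0,1/\varphi_\theta(b)]$. Then $\lambda>0$, and the first-order condition is
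$$\int\frac{d\mu}{1-\lambda\varphi_\theta}\le1.\tag{15}$$
Equality holds unless $\lambda=1/\varphi_\theta(b)$, in which case $\mu\{b\}=0$. Let $\nu_\theta$ be $\mu/(1-\lambda\varphi_\theta)$, with any missing mass placed at $b$. Then $\mu=(1-\lambda\varphi_\theta)\nu_\theta$, and so $\int\varphi_\theta\,d\nu_\theta=0$. For any feasible $\nu$, the measure $(1-\lambda\varphi_\theta)\nu$ has mass at most one. Jensen's inequality therefore gives
$$H(\mu|\nu)\ge\int\log(1-\lambda\varphi_\theta)\,d\mu,\tag{16}$$
with equality only for $\nu=\nu_\theta$. Thus $\nu_\theta$ is the unique minimiser defining $K(\theta)$. If $\theta=\delta(\mu)<\infty$, the unique minimiser is $\nu_\theta=\mu$.

*Convexity:* We show that $K$ is strictly convex up to $\delta(\mu)$. Fix $0<\theta<\delta(\mu)$, define $s\ge b$ by $\varphi_\theta(s)=1/\lambda$, and put
$$L(t)=\int\log\Big(1-\frac{\varphi_t(x)}{\varphi_t(s)}\Big)\,d\mu=\int\log\frac{1-e^{-t(s-x)}}{1-e^{-ts}}\,d\mu\qquad(t>0).$$
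The argument for (16) gives $L\le K$, with equality at $t=\theta$. The first two $t$-derivatives of the integrand are bounded, locally uniformly in $t$. Differentiating twice,
$$\theta^2L''(\theta)=g(z(0))-\int g(z(x))\,d\mu,$$
where
$$z(x)=\frac1{e^{\theta(s-x)}-1},\qquad g(z)=z(1+z)\log^2(1+1/z).$$
Now
$$g''(z)=2\Big(\log(1+1/z)-\frac1z\Big)\Big(\log(1+1/z)-\frac1{1+z}\Big)<0.$$
Being positive and strictly concave on $(0,\infty)$, the function $g$ is strictly increasing. Since $1/(1-\lambda\varphi_\theta(x))=(1+z(x))/(1+z(0))$, condition (15) says that $\int z\,d\mu\le z(0)$. Jensen's inequality now gives $L''(\theta)>0$, because equality would force $\mu=\varepsilon_0$.

If $K$ were not strictly convex, its difference from some chord would have a local maximum at a point $\theta\in(0,\delta(\mu))$. The corresponding $L$, minus the same chord, would also have a local maximum there. This contradicts $L''(\theta)>0$.

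It follows that $K(\theta)+q\theta$ has a unique minimiser $\theta_q\le\delta(\mu)$, and that $\nu^q=\nu_{\theta_q}$ is the unique minimiser in (2).

*The threshold:* The map taking $\nu$ to $\nu'=c_\theta\nu/\int c_\theta\,d\nu$ is a bijection from the laws with $\int\varphi_\theta\,d\nu=0$ onto the laws with mean zero. By (6),
$$H(\mu|\nu)=H(\mu|\nu')-\frac{\theta m}2+\int\ell_\theta\,d\mu+\log\Big(1+\int k_\theta\,d\nu'\Big).$$
Consequently, for $0<\theta\le\delta(\mu)$,
$$0<K(\theta)-K(0)+\theta m/2\le C\theta^2.$$
So $\theta_q=0$ exactly when $q\ge m/2$, and $\nu^*=\nu_0$. Its variance is positive because $\mu\ll\nu^*$.

*The game, given ruin:* The function $\delta$ is lower semicontinuous, and is finite and continuous at $\nu^q$. By (1) and the LDP lower bound,
$$\liminf_{n\to\infty} n^{-1}\log P_n(Q_n)\ge-H(\mu|\nu^q)-q\delta(\nu^q).$$
For closed $\mathcal C\subset\mathcal M_1(\Omega)$, (1) and the upper bound in Varadhan's lemma give
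$$\limsup_{n\to\infty} n^{-1}\log\mathbb P_n(\nu\in\mathcal C,\ T<\infty)\le-\min_{\mathcal C}\{H(\mu|\cdot)+q\delta\}.$$
Hence $\nu\to\nu^q$ in conditional probability.

The conditional law of $(\nu,T)$ has a density proportional to $f(\nu)$ with respect to the one obtained when $f=1$. Since $f$ is continuous, bounded and positive, the total variation distance between these laws tends to zero. We may therefore assume $f=1$ from now on. In particular, (3) follows from Theorem 1. We use the notation of its proof, with $B=b$ and $A=O(1)$.

*Case (i):* Given $\nu$ with $\Theta>0$, consider the walk with step law $e^{\Theta x}\nu(dx)$. Its drift is $d=\int xe^{\Theta x}d\nu>0$. The original walk, conditioned on ruin and stopped at $T$, has density proportional to $e^{-\Theta S_T}$ with respect to this one. That density is at most $e^{\Theta b}$. The steps are bounded, so Kolmogorov's maximal inequality shows that, given ruin,
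$$Td/Q\to1\ \text{ in probability, whenever }\Theta=O(1)\text{ and }Qd\to\infty.\tag{17}$$
Together with $\nu\to\nu^q$, this proves (i).

*Case (ii):* First observe that $\nu\to\nu^*$ in probability given $Y\ge0$. Indeed, this convergence holds given ruin with capital $mn$, and by Theorem 1 the event $Y\ge0$ then has conditional probability tending to $1/2$. Since $G(\Omega)/n\to1$ independently of $\nu$, it follows that $M/n\to\sigma^2$ in probability given $Y\ge0$.

Put $\theta=h/\sqrt n$ in (7), with $h\ge0$. Given $Y\ge0$, (10) shows that $e^{\theta Y/2}\to1$ in $L^1$. By (6),
$$\int\ell_\theta\,d\beta\to\frac{h^2}{24}\int x^2d\mu,\qquad \int k_\theta\,dG\to\frac{h^2\sigma^2}{12},$$
the latter in conditional probability. Therefore $e^{-\theta Q}F(\theta)/U\to e^{-yh-\kappa h^2/2}$, boundedly on compact sets of $h$. By (1) and an integration by parts, whose boundary terms are $O(U)$, we have for each $a>0$
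$$\mathbb P_n(0<\sqrt n\,\Theta\le a,\ T<\infty)\sim\frac{m\sqrt n\,U}2\int_0^ae^{-yh-\kappa h^2/2}\,dh .$$

The event $\Theta\le0$ contributes only $U$. To treat large $\Theta$, note that a positive fraction of the observations satisfy $|x_i|\ge m/2$. Hence $\int\ell_\theta\,d\beta\ge cn\min\{\theta^2,\theta\}$ for all $\theta\ge0$ and some $c>0$. By (8),
$$\mathbb P_n(\theta<\Theta\le\theta+1/W,\ T<\infty)\le CU\exp\big(C\sqrt n\,\theta-cn\min\{\theta^2,\theta\}\big).$$
Summing over $\theta=a/\sqrt n+j/W$, $j\ge0$, we get
$$\lim_{a\to\infty}\limsup_{n\to\infty}\frac{\mathbb P_n(\sqrt n\,\Theta>a,\ T<\infty)}{\sqrt n\,U}=0 .$$
So, given ruin, $\sqrt n\,\Theta$ converges in distribution to the law in (ii).

Expanding $\int\varphi_\Theta\,d\nu=0$ for small $\Theta$ gives
$$\int x\,d\nu=-\frac\Theta2\int x^2d\nu+O(\Theta^2),\qquad d=\frac\Theta2\int x^2d\nu+O(\Theta^2).\tag{18}$$
As $\nu\to\nu^*$ and $Q\sim mn/2$, (17) now yields $\sigma^2\Theta T/(mn)\to1$ in probability. This proves (ii).

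*Case (iii):* Fix $a>0$, and restrict the measure $\pi_n/U$ to $\{W\Theta\le a\}$. By (11), the image of this measure under $W\Theta$ converges weakly to $\frac12e^{u/2}du$ on $(-\infty,a]$. On this set $R(Q,\nu)$ is bounded away from zero, while $P_n(Q)=O(U)$. Hence also $\nu\to\nu^*$ in measure.

Suppose that $\nu\to\nu^*$ and $W\Theta\to u$. By (18) and Donsker's theorem for triangular arrays, $W^{-1}S_{\lfloor W^2t/\sigma^2\rfloor}$ converges to Brownian motion with unit variance and drift $-u/2$. The time at which this process first reaches $r=q/m$ has the possibly defective density
$$p_u(t)=\frac r{\sqrt{2\pi t^3}}\exp\Big(-\frac{(r+ut/2)^2}{2t}\Big).$$
By (1) and (9), the contribution of $\{W\Theta>a\}$ to $P_n(Q)/U$ vanishes as $a\to\infty$, uniformly in large $n$. Evaluating a Gaussian integral in $u$, we find that
$$
\begin{aligned}
\frac{\mathbb P_n(\sigma^2T/W^2\le\tau)}U&\to\int_0^\tau\!\!\int_{\mathbb R}\tfrac12e^{u/2}p_u(t)\,du\,dt\\
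&=\int_0^\tau\frac r{t^2}\,e^{-(r-1/2)/t}\,dt=\frac r{r-1/2}\,e^{-(r-1/2)/\tau}.
\end{aligned}
$$
Since $P_n(Q)/U\to r/(r-1/2)$, the conditional law of $W^2/(\sigma^2T)$ converges to the exponential law with rate $r-1/2$. As $W\sim mn$, this proves (iii). ∎
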